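# Cooperative Checkpointing with Unequal Request Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

*The competitive theory of cooperative checkpointing assumes that a program requests checkpoints at equal intervals, and its optimal ratio is then a constant. This paper determines what happens when the intervals are unequal. Fix the checkpoint overhead $C$ and a lower bound $I$ on the intervals. Against adversarial failures, the optimal ratio on the worst loop with $n$ request sites is $(1+o(1))\sqrt{2n}$. This holds for deterministic and randomized algorithms, even if the intervals are arbitrarily close to equal. If the $n$ intervals are drawn independently from a continuous distribution on a sufficiently narrow range, the optimal ratio is $(1+o(1))\ln n$ with high probability. Granting every request attains both bounds. The dependence on the program disappears when the times between failures are independent and identically distributed. For every program and every such distribution, a randomized algorithm that is not told the distribution finishes within a factor $O(\log(2+C/I))$ of the expected time of the offline optimal, excluding downtime. That order is best possible.*

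## 1. Introduction

In cooperative checkpointing, a program requests checkpoints and a runtime gatekeeper grants or skips each one. Oliner, Rudolph, and Sahoo [9] compared an online gatekeeper with one that knows the failure times. For requests exactly $I$ seconds apart and overhead $C$, they found the optimal deterministic ratio to be $2+\lfloor C/I\rfloor$. Granting every request attains it.

Their motivation, however, is that a programmer places requests where the application state is small, and such places are rarely equally spaced. They also observe that the gatekeeper's decisions change the point in the program at which a failure strikes. With equal spacing this is harmless, since all points look alike. With unequal spacing, the online and offline executions drift apart and meet the same failures in different code. This paper asks what that drift costs.

For fixed $C/I$, the cost can be very large. On a loop with $n$ request sites, an arbitrarily small perturbation of the spacing can raise the optimal ratio from a constant to $(1+o(1))\sqrt{2n}$. No loop is asymptotically worse, and randomization does not help. A small random perturbation raises the ratio to $(1+o(1))\ln n$.

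If the times between failures are independent and identically distributed (i.i.d.), drift costs only a constant factor. On every program, granting every request uses $O(1+C/I)$ times as many failure-free intervals as the offline optimal, in expectation. A randomized gatekeeper reduces the factor to $O(\log(2+C/I))$. Both orders are already forced by equally spaced requests.

## 2. Background

The closest work is [9] and the thesis [8] on which it draws. The competitive bounds in [9] rest on a reduction from failure sequences to a single failure-free interval, which requires equal spacing.

Unequal tasks have mostly been studied as a stochastic optimization problem. Toueg and Babaoglu [11] select checkpoints in a chain of tasks by dynamic programming. Du, Marchal, Pallez, and Robert [6] find optimal strategies for loops of unequal tasks under exponential failures. Sodre [10] studies the efficiency of a program with random spacing that takes every checkpoint. These works do not use an offline benchmark, and we know of no published competitive bound for unequal requests under either adversarial or general i.i.d. failures.

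Packet scheduling under adversarial jamming [7, 4] has a similar failure model and admits constant ratios. There the algorithm chooses which packet to send next, whereas a program must run in order. The online checkpointing problem of [5] concerns which stored checkpoints to retain and is unrelated to skipping.

Several ideas below come from elsewhere. A restarted task has infinite expected duration when its length and the time to failure share one unbounded law [2, 10], and the same divergent integral produces our $\ln n$. Lemma 3 adapts the method by which Benjamini, Pemantle, and Peres [3] estimate hitting probabilities through energy. Lemma 4 is in the spirit of the inequality $P(|X-Y|\le2)\le3P(|X-Y|\le1)$ for i.i.d. real variables, treated by Alon and Yuster [1]. Both lemmas are proved in full.

## 3. Unequal Request Intervals

This section extends the model of [9] and isolates the effect of unequal spacing.

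### 3.1. Terms and Definitions

A *program* is a sequence of *gaps* $g_1,g_2,\ldots$, each at least $I>0$. Request $i$ is made after $x_i=g_1+\cdots+g_i$ units of work, and $x_0=0$. Every checkpoint takes time $C>0$. Throughout,

$$p=\lceil C/I\rceil .$$

The *position* of an algorithm is its last saved request, initially $0$. In moving from position $a$ to position $b$, it *crosses* gaps $a+1,\ldots,b$.

The input is a sequence $Q$ of lengths of failure-free intervals (*FF intervals*). Suppose an algorithm starts an interval of length $f$ at position $a$ and grants requests $b_1<b_2<\cdots$. Its $k$th checkpoint succeeds if

$$x_{b_k}-x_a+kC\le f.$$

Counting equality as success changes the constant $2+\lfloor C/I\rfloor$ of [9] to $p+1$. The two agree unless $C/I$ is an integer.

An *online* algorithm knows the program and the past, but not the length of the current interval. It may be randomized, in which case $Q$ is independent of its coins. The algorithm $A_{all}$ grants every request. The offline algorithm $OPT$ grants only the last request that it can save in the current interval. For fixed $f$, the final position of $OPT$ is nondecreasing in its initial position, so no algorithm is ever ahead of it.

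Let $V_{A,Q}=x_a$, where $a$ is the position of $A$ after $Q$.

**Definition 1** *Algorithm $A$ is $\alpha$-competitive on a program if there is a constant $\beta$ such that $V_{OPT,Q}\le\alpha E[V_{A,Q}]+\beta$ for every finite $Q$. The infimum of such $\alpha$ is written $\alpha_{det}$ over deterministic online algorithms and $\alpha_{rand}$ over randomized ones.*

The constant $\beta$ may depend on the program, so our lower bounds describe long-run throughput.

A *loop with $n$ sites* is a program with $g_{i+n}=g_i$ for all $i$. On a loop, $x_i=ix_n/n+O(1)$, so we may compare positions in place of saved work.

**Definition 2** *A program is* nearly regular *if its gaps lie in $[I,G]$ for some $G$ with $(p+1)G<2I+C$.*

Since $p+1<2+C/I$, every $G$ close enough to $I$ qualifies. Since $p\ge\max(1,C/I)$, the condition implies

$$2G<3I\qquad\text{and}\qquad 2G+C<2I+2C.\tag{1}$$

### 3.2. Drift

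Suppose $OPT$ has crossed a long gap and the online algorithm has not. Intervals that are just long enough for the shorter gaps ahead of $OPT$ are useless to the online algorithm. It must wait until $OPT$ meets a gap at least as long as its own. The following definition measures this waiting.

**Definition 3** *A* matching *of a loop is a sequence of positive integers $t_1,t_2,\ldots$ with $t_i>t_{i-1}+p$ and $g_{t_i}\ge g_i$. The* greedy matching *is given by $\tau_0=-p$ and*

$$\tau_i=\min\{t>\tau_{i-1}+p:\ g_t\ge g_i\}.$$

*The* drift ratio *of the loop is $\rho=\lim\tau_i/i$.*

By induction, $\tau_i\le t_i$ for every matching. The pair $(i\bmod n,\ \tau_i\bmod n)$ determines both its successor and $\tau_{i+1}-\tau_i$. The increments are therefore eventually periodic, the limit exists, and $\tau_i=\rho i+O(1)$. Equal gaps give $\rho=p+1$.

## 4. Algorithmic Analysis

We consider adversarial failures on arbitrary loops, then adversarial failures on random loops, and finally i.i.d. failures on arbitrary programs.

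### 4.1. Worst-Case Competitive Analysis

**Lemma 1 (Matching Lemma)** *On any loop, if $OPT$ is at position $\tau_i$ or later, then $A_{all}$ is at position $i$ or later.*

**Proof** Use induction on the FF intervals. Suppose that $\tau_{j+1},\ldots,\tau_i$, with $i>j$, are the terms of the greedy matching that $OPT$ crosses in an interval of length $f$. Then $A_{all}$ starts this interval at $j$ or later. Between consecutive terms lie at least $p$ gaps, and hence at least $C$ work. So

$$f\ \ge\ \sum_{l=j+1}^{i}g_{\tau_l}+(i-j-1)C+C\ \ge\ \sum_{l=j+1}^{i}(g_l+C).$$

This is enough time for $A_{all}$ to reach $i$. □

**Theorem 1** *$A_{all}$ is $\rho$-competitive on every loop. On a nearly regular loop, $\alpha_{det}=\rho$.*

**Proof** If $A_{all}$ is at $a$, then Lemma 1 puts $OPT$ before $\tau_{a+1}=\rho a+O(1)$. This proves the first claim.

For the second, let $A$ be deterministic. Suppose $A$ is at $i-1$ and $OPT$ is at $\tau_{i-1}+p$ or later, as holds initially for $i=1$. Supply intervals of length $g_t+C$ for $\tau_{i-1}+p<t<\tau_i$, in order. Each such $g_t$ is less than $g_i$, so $A$ does not move, while $OPT$ reaches at least $\tau_i-1$.

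Next, for as long as $A$ would skip request $i$, supply intervals of length $G+C$. Since $2I>G$, only $OPT$ advances. If this continues forever, $A$ is not competitive.

Otherwise, once $A$ would grant request $i$, supply length $(p+1)G+C$. This is less than $2I+2C$, so $A$ completes one checkpoint and stops at $i$. Meanwhile $OPT$ crosses at least $p+1$ gaps and reaches at least $\tau_i+p$. The hypothesis now holds for $i+1$, and repeating the construction gives ratio at least $\rho$. □

Theorem 1 reduces the deterministic problem to a question about cyclic sequences. The next result bounds $\rho$ with no upper limit on the gaps.

**Theorem 2** *Every loop with $n$ sites has $\rho\le\sqrt{2n}+(4p+2)(2n)^{1/4}$.*

**Proof** If $n\le p$, then $\rho\le n+p\le2p$. So assume $n>p$.

*Ranks.* Choose residues $m_1,m_2,\ldots$ modulo $n$ as follows. Among the residues at cyclic distance more than $p$ from $m_1,\ldots,m_{k-1}$, let $m_k$ have a longest gap. Stop when no residue remains. The *rank* of gap $i$ is the least $k$ such that $i$ is within cyclic distance $p$ of $m_k$. A gap of rank $k$ was eligible in each of the first $k$ choices, so it is no longer than any of $g_{m_1},\ldots,g_{m_k}$.

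Introduce a walker that initially faces gap $1$. At each time $t=1,2,\ldots$, if the gap it faces has rank $k$ and $t$ is congruent to one of $m_1,\ldots,m_k$, it passes that gap and turns to the next. Its passing times form a matching. It faces each gap for at most $n$ consecutive times, because it always passes when $t\equiv m_1$.

Call a set of $n$ times *complete* if it contains every residue. Its *witness* is a gap of least rank among those faced at these times. If the witness has rank $k$, the walker passes at least $k$ gaps during the set, one for each of $m_1,\ldots,m_k$.

We also use a counting fact. If $R$ positive integers have sum at most $S$, and no value occurs more than $D$ times, then

$$R\le\sqrt{2DS}.\tag{2}$$

This holds because the $j$th smallest integer is at least $j/D$.

*Phases.* Let $T$ be the time at which the walker passes gap $Nn$. Divide $[1,T]$ into alternating *phases* and *buffers*, the last of which may be unfinished. A phase lasts $n$ times. A buffer lasts until the walker has passed $2p+1$ gaps in it. Let $R$ be the number of finished phases.

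Each finished phase is complete, and witnesses of different phases differ by more than $2p$. The gaps of rank $k$ in $[1,Nn]$ lie in at most $N+2$ windows of the form $[m_k+zn-p,\ m_k+zn+p]$. So at most $N+2$ phases have a witness of rank $k$. The witness ranks sum to at most $Nn$, and (2) gives

$$R\le(N+2)\sqrt{2n}.$$

*Buffers.* Because each phase lasts exactly $n$ times, the concatenated buffers run through consecutive residues. Cut the concatenation into $R'$ complete sets and a remainder of fewer than $n$ times.

A gap is faced during at most two of these sets, and at most $(2p+1)N$ gaps in $[1,Nn]$ have any given rank. The walker passes at most $(2p+1)R$ gaps in all the buffers. By (2),

$$R'\le\sqrt{2\cdot2(2p+1)N\cdot(2p+1)R}\le(4p+2)(N+2)(2n)^{1/4}.$$

Finally, $\tau_{Nn}\le T\le n(R+R'+2)$. Divide by $Nn$ and let $N\to\infty$. □

A lower bound for randomized algorithms cannot react to the algorithm's position. We use two kinds of interval that depend only on the position of $OPT$. If $OPT$ is at $t-1$, a *tight interval* has length $g_t+C$. A *coin interval* has length $G+C$ or $2G+C$, according to an independent fair coin.

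**Lemma 2** *On a nearly regular program, the following hold for every online algorithm $A$, whatever its position.*

*(a) In a tight interval, $OPT$ crosses exactly one gap $t$. Algorithm $A$ crosses at most one gap, and can cross gap $i$ only if $g_i\le g_t$.*

*(b) In a coin interval, $OPT$ crosses one or two gaps, and $A$ crosses no more than $OPT$. Conditionally on the past, $A$ crosses fewer with probability at least $1/2$.*

**Proof** Part (a) follows from $2I>G$. By (1), $OPT$ crosses exactly one gap in the shorter coin interval and exactly two in the longer, and no algorithm crosses more. Algorithm $A$ decides on its first request before either interval could end. If it skips that request, it crosses nothing in the shorter interval. If it grants the request, then by (1) it crosses only one gap in the longer interval. □

A random input built from these intervals suffices for a lower bound, since the inequality of Definition 1 can be averaged over $Q$.

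**Theorem 3** *For every $\varepsilon>0$ and every $n$, some loop with $n$ sites and all gaps in $[I,(1+\varepsilon)I]$ has*

$$\alpha_{rand}\ge\sqrt{2n}-2\log_2n-6.$$

**Proof** Choose $G\in(I,(1+\varepsilon)I]$ satisfying Definition 2. Put $d=\lceil\log_2(2n)\rceil$ and $r=\lfloor\sqrt{2n}\rfloor-2d$. It suffices to prove $\alpha_{rand}\ge r-1$, and we may assume $r\ge2$.

Choose $0=s_1<\cdots<s_{r+1}=n$ with $s_{k+1}-s_k\ge2d+r-k$. This is possible because $2dr+r(r-1)/2\le(r+2d)^2/2\le n$. Block $k$ consists of gaps $s_k+1,\ldots,s_{k+1}$. Its first gap is *high* and the others are *low*. Assign lengths in $[I,G]$ so that the high gaps strictly increase along the loop, the low gaps strictly decrease, and every high gap exceeds every low gap.

A *lap of type $k$* takes $OPT$ once around the loop in three stages:

1. Supply tight intervals until $OPT$ is at $s_k$.
2. Supply $d$ coin intervals.
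3. Supply tight intervals until $OPT$ is at $n$.

Suppose $A$ starts the lap at or before the beginning of some copy of block $k$. Shift its position by a multiple of $n$, so that it starts at or before $s_k$.

In stage 1, $A$ cannot cross the high gap $s_k+1$, since all of gaps $1,\ldots,s_k$ are shorter. By Lemma 2 it never gains on $OPT$ afterwards, so it ends the lap at or before $n$.

Stage 2 leaves $OPT$ at some $y\in[s_k+2,\ s_k+2d]$. With probability at least $1-2^{-d}$, it leaves $A$ at or before $y-1$. Call the lap *successful* in that case.

In a successful lap, $A$ can reach $s_{k+1}$ only by crossing the low gaps $y,\ldots,s_{k+1}$ in stage 3. There are at least $r-k+1$ of them. When $A$ crosses one, $OPT$ is crossing a later gap of the same lap, which must be at least as long and is therefore high. Only $r-k$ high gaps remain. So $A$ ends the lap before the beginning of the next block.

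Run laps of types $1,\ldots,r$, and repeat this $M$ times. Each lap advances our upper bound on the position of $A$ by one block, and an unsuccessful lap advances it by a further $n$. At the end, $OPT$ is at $Mrn$, while the expected position of $A$ is at most $Mn+Mrn2^{-d}$. Since $r^2\le2^d$,

$$\alpha_{rand}\ge\frac{r}{1+r2^{-d}}\ge r-1.\qquad\square$$

**Corollary 1** *Fix $C$, $I$, and $\varepsilon>0$. Over loops with $n$ sites, the suprema of $\alpha_{det}$ and $\alpha_{rand}$ are both $(1+o(1))\sqrt{2n}$. The same holds when the gaps are restricted to $[I,(1+\varepsilon)I]$.*

### 4.2. Worst-Case Analysis of Random Loops

The loop in Theorem 3 is carefully ordered. We now draw the loop at random, and then let the failure sequence depend on it.

**Theorem 4** *Fix $C$, $I$, and $G$ satisfying Definition 2. Draw the $n$ gaps of a loop independently from a continuous distribution on $[I,G]$. With probability tending to $1$ as $n\to\infty$,*

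$$\ln n-O(\ln\ln n)\ \le\ \alpha_{rand}\ \le\ \alpha_{det}=\rho\ \le\ \ln n+O\big((\ln n)^{3/4}\ln\ln n\big).$$

**Proof** Write $\Lambda=\ln n$. Let $u_i$ be the probability that a fresh gap is at least $g_i$. Then $u_1,\ldots,u_n$ are independent and uniform on $[0,1]$, and almost surely $g_t\ge g_i$ exactly when $u_t\le u_i$. An *arc* is an interval of residues modulo $n$.

Given a threshold $\delta$, call gap $i$ *giant* if $u_i<\delta$. Suppose the non-giant gaps of an arc are matched in order against a stream of fresh uniform values, each taking the next value that is at most its own $u_i$. The numbers of values consumed are independent copies of a variable $Y$. Given a uniform $u$, this variable is $0$ if $u<\delta$, and is otherwise geometric with mean $1/u$.

*Upper bound.* Take $\delta=\Lambda^{1/2}/n$. With high probability there are at most $2\Lambda^{1/2}$ giants. For $\lambda=\delta/2$ and large $n$,

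$$E[e^{\lambda Y}]\le\delta+\int_\delta^1\frac{u}{u-\lambda}\,du\le1+\lambda\ln\frac2\delta\le e^{\lambda\Lambda}.\tag{3}$$

Split the loop into $K=\lceil\Lambda^{5/4}\rceil$ arcs of length at most $\lceil n/K\rceil$. For each ordered pair $(J,J')$ of these arcs, perform the following experiment. Read the loop cyclically from the start of $J'$, omitting $J$, and continue with fresh values if the loop is exhausted. Match the non-giant gaps of $J$ against this stream, discarding $p$ values before starting on each.

The stream is independent of $J$. By (3) and Markov's inequality, the experiment reads at most

$$|J|(\Lambda+p)+\frac{6\ln K}{\delta}\tag{4}$$

values, except with probability $K^{-3}$. With high probability this holds for all $K^2$ pairs. Since (4) is $o(n)$, no fresh value is then used.

Now build a matching one arc at a time. For each arc $J$, wait for the start of the next arc $J'$ and follow the experiment for $(J,J')$. Whenever a giant is due, suspend the experiment for exactly $2n$ steps. This leaves time to discard $p$ values and match the giant to a copy of itself, and the experiment resumes at the same residue.

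Per traversal of the loop, waiting and omissions take $O(n)$ steps and giants take $O(n\Lambda^{1/2})$. The bounds (4) sum to $n\Lambda+O(n\Lambda^{3/4}\ln\Lambda)$. Dividing by $n$ bounds $\rho$.

*Lower bound.* Take $\delta=\Lambda^4/n$ and $\Lambda'=\Lambda-4\ln\Lambda-1$. Then $E[Y]=\Lambda'+1$ and $E[Y^2]\le2/\delta$. Apply the inequality $E[e^{-\lambda Y}]\le\exp(-\lambda E[Y]+\lambda^2E[Y^2]/2)$ with $\lambda=\delta/2$. It shows that $m$ copies of $Y$ sum to at most $m\Lambda'$ with probability at most $e^{-m\delta/4}$. For $m\ge n/\Lambda^2$ this is at most $e^{-\Lambda^2/4}$.

A union bound over at most $n^4$ pairs of arcs, together with Lemma 2(a), gives the following with high probability.

> $(*)$ Let $J$ and $J'$ be disjoint arcs with $|J|\ge n/\Lambda^2$ and $|J'|\le\Lambda'|J|$. No algorithm can cross all of $J$ during the tight intervals in which $OPT$ crosses $J'$.

Fix a loop satisfying $(*)$, and put $b=\lceil n/\Lambda'\rceil$ and $w=\lceil b/\Lambda'\rceil$. Let $a$ and $y$ be the current positions of $A$ and $OPT$. Call a multiple $D$ of $n$ a *lead* if $a+D\le y+w$. Initially $0$ is a lead, and by Lemma 2 a lead remains a lead.

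A *round* consists of $8w$ coin intervals, which bring $OPT$ to some position $z$, followed by $n+b$ tight intervals. Let $D$ be a lead at the start of the round. By Lemma 2(b) and the Azuma–Hoeffding inequality, $A$ loses at least $2w$ gaps in the coin intervals, except with probability $e^{-w}$. In that case $a+D\le z-w$, and we apply $(*)$ three times:

| $OPT$ crosses | $A$ cannot cross all of | Consequence |
|---|---|---|
| $(z,\ z+b]$ | $(z-w,\ z]$ | $a+D<z$ |
| $(z+b,\ z+n]$ | $(z,\ z+b]$ | $a+D<z+b$ |
| $(z+n,\ z+n+b]$ | $(z+b,\ z+b+w]$ | $a+D<z+b+w$ |

The round ends with $y=z+n+b$, so $D+n$ is now a lead. After $M$ rounds, $Mn\le y\le M(n+b+16w)$, and hence $E[a]\le M(b+16w+ne^{-w})+w$. Therefore

$$\alpha_{rand}\ge\frac{n}{b+16w+ne^{-w}}=\Lambda'-O(1).\qquad\square$$

### 4.3. Expected-Case Competitive Analysis

Now let the program be any finite sequence of $L$ gaps, each at least $I$. Let the FF intervals be independent copies of a random variable $F$. Assume $P(F\ge g_i+C)>0$ for every $i$, since otherwise no algorithm can finish.

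**Definition 4** *Let $N_A$ be the expected number of FF intervals that $A$ uses to save request $L$, including the last. The* expected competitive ratio *of $A$ is $\omega_A=N_A/N_{OPT}$.*

For equal gaps, finite $E[F]$, and a schedule repeated in every interval, the elementary renewal theorem shows that $\omega_A$ tends to the expected ratio of [9] as $L\to\infty$.

Because the two executions visit different positions, they cannot be compared interval by interval. We compare quadratic forms instead.

Call an algorithm *memoryless* if its behavior in an interval depends only on its starting position and fresh coins. For such an algorithm, or for $OPT$, and for $j\le i$, let $k_A^f(j,i)$ be the probability of crossing gap $i$ in an interval of length $f$ that starts at position $j-1$. The *energy* of a probability vector $\mu$ on the gaps is

$$\mathcal E_A^f(\mu)=\sum_{j\le i}\mu_j\mu_i\,k_A^f(j,i).$$

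Omitting the superscript means averaging over $f=F$.

**Lemma 3 (Energy Lemma)** *Let $A$ be memoryless. If $\mathcal E^f_{OPT}(\mu)\le M\,\mathcal E^f_A(\mu)$ for all $f$ and $\mu$, then $\omega_A\le2M$.*

**Proof** Taking $\mu$ to be a point mass shows that $A$ advances from every position with positive probability. So $N_A$ is finite.

Let $v_j$ be the expected number of intervals that $A$ starts at position $j-1$, so that $\sum_jv_j=N_A$. Every gap $i$ is crossed exactly once, which gives

$$\sum_{j\le i}v_j\,k_A(j,i)=1.$$

For $\mu=v/N_A$, it follows that $\mathcal E_A(\mu)=1/N_A$.

We bound the energy of the same $\mu$ under $OPT$ from below. Put

$$\varphi(j)=\sum_{i\ge j}\mu_i\,k_{OPT}(j,i),\qquad U_s=\{j:\varphi(j)\le s\}.$$

Consider an interval that $OPT$ starts at any position, and let $j$ be the first gap of $U_s$ still ahead of it, if there is one. Starting at $j-1$ instead could only take $OPT$ farther. So the expected $\mu$-mass of $U_s$ crossed in this interval is at most $\varphi(j)\le s$. All of $U_s$ is eventually crossed, and hence $\mu(U_s)\le sN_{OPT}$. Therefore

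$$\mathcal E_{OPT}(\mu)=\sum_j\mu_j\varphi(j)=\int_0^\infty\big(1-\mu(U_s)\big)\,ds\ \ge\ \frac1{2N_{OPT}}.$$

Averaging the hypothesis over $F$ gives $1/(2N_{OPT})\le M/N_A$. □

The hypothesis of Lemma 3 involves one length $f$ at a time, so the distribution plays no further role. Call gap $i$ *usable* if $g_i+C\le f$.

**Lemma 4** *Fix $f$, a positive integer $q$, and a deterministic memoryless algorithm $A$. Suppose the usable gaps are partitioned into* cells *of consecutive gaps such that:*

*(i) starting just before any gap of a cell, $A$ crosses the rest of that cell;*

*(ii) if a cell is immediately followed by a usable gap, then together they contain more than $(f-C)/q$ work.*

*Then $\mathcal E^f_{OPT}(\mu)\le(4q-1)\,\mathcal E^f_A(\mu)$ for every $\mu$.*

**Proof** Number the cells $B_1,B_2,\ldots$ in order. Let $W$ be the sum of $\mu_j\mu_i$ over pairs $j\le i$ in a common cell. Then $\sum_l\mu(B_l)^2\le2W$, and (i) gives $W\le\mathcal E^f_A(\mu)$.

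Suppose $OPT$ crosses gaps $j,\ldots,i$ in one interval. All of them are usable, say with $j\in B_l$ and $i\in B_{l+t}$. Take every other cell among $B_{l+1},\ldots,B_{l+t-1}$, each with the gap that follows it. This gives $\lfloor t/2\rfloor$ disjoint stretches within a total of at most $f-C$ work. By (ii), $\lfloor t/2\rfloor<q$, so $t\le2q-1$. By Cauchy–Schwarz,

$$\mathcal E^f_{OPT}(\mu)\le W+\sum_{t=1}^{2q-1}\sum_l\mu(B_l)\mu(B_{l+t})\le W+2(2q-1)W.\qquad\square$$

**Theorem 5** *For every program and every i.i.d. failure distribution, $\omega_{A_{all}}\le8p+6$.*

**Proof** Fix $f$. Within each maximal run of usable gaps, form cells greedily from the left, subject to $\sum(g_i+C)\le f$ in each cell. Condition (i) holds. A cell together with a following usable gap has $\sum(g_i+C)>f$. Since $g_i+C\le(p+1)g_i$, their work exceeds $f/(p+1)$. Apply Lemma 4 with $q=p+1$, and then Lemma 3. □

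Skipping improves the dependence on $p$ exponentially. A *$\lambda$-hop* runs to the farthest request within $\lambda$ work of the current position, or to the next request if the next gap exceeds $\lambda$. It grants only that request. Let $H_\lambda$ make one $\lambda$-hop at the start of each FF interval and $C$-hops thereafter.

Let $S$ be the number of integers $s\ge0$ with $2^sI<6C$, so that $S<1+\log_2(6p)$. At the start of each interval, the algorithm $A_{mix}$ selects $H_C$ with probability $23/(23+7S)$. It selects each of the $S$ algorithms $H_{2^sI}$ with probability $7/(23+7S)$. It needs no information about $F$.

**Theorem 6** *For every program and every i.i.d. failure distribution,*

$$\omega_{A_{mix}}\le46+14S\le14\log_2p+97.$$

**Proof** Fix $f$. If $f-C<I$, then $OPT$ has zero energy. Otherwise we choose a limit $\theta$ and, within each maximal run of usable gaps, form cells greedily with work at most $\theta$. A usable gap longer than $\theta$ forms a cell by itself. A cell together with a following usable gap then has work more than $\theta$.

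Suppose first that $f-C<6C$. Choose $\theta=2^sI$ with $\theta\le f-C<2\theta$. From within a cell, the first hop of $H_\theta$ reaches or passes the end of the cell. That hop has work at most $\theta$ or is a single usable gap, so it succeeds. Lemma 4 applies with $q=2$ and gives

$$\mathcal E^f_{OPT}\le7\,\mathcal E^f_{H_\theta}.$$

Suppose instead that $f-C\ge6C$, and choose $\theta=(f-C)/6\ge C$. A usable gap longer than $\theta$ is crossed by a single $C$-hop. From within any other cell, $H_C$ reaches or passes the end of the cell after at most $\theta+C$ work, since a hop of more than one gap has work at most $C$.

Any two consecutive $C$-hops contain more than $C$ work. So $H_C$ makes at most $2(\theta+C)/C+1$ hops in doing this, and takes time at most $3(\theta+C)+C\le f$. Lemma 4 applies with $q=6$ and gives

$$\mathcal E^f_{OPT}\le23\,\mathcal E^f_{H_C}.$$

The energy of $A_{mix}$ is the weighted average of the energies of its components. In both cases, therefore, $\mathcal E^f_{OPT}\le(23+7S)\,\mathcal E^f_{A_{mix}}$. Apply Lemma 3. □

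**Corollary 2** *Excluding downtime and recovery, the expected completion time of $A_{mix}$ is at most $6(46+14S)$ times that of $OPT$.*

**Proof** Put $D=x_L+C$ and $m=E[\min(F,D)]$. From any position, each component of $A_{mix}$ finishes after at most $2x_L/C+2$ hops, and so within $3D$ failure-free time. By Wald's identity, its expected completion time is at most $3mN_{A_{mix}}$.

The completion time $T$ of $OPT$ is at least $D$. The sum of $\min(F,D)$ over the intervals it uses is thus at most $T+D\le2T$. Wald's identity gives $mN_{OPT}\le2E[T]$, and Theorem 6 completes the proof. □

**Remark** Both orders are tight, by standard examples with all gaps equal to $I$. Let $F=C+ZI$ with $Z\in\{1,\ldots,p+1\}$. No algorithm can complete two checkpoints in one interval. If $Z=p+1$ always, then $\omega_{A_{all}}\to p+1$ as $L\to\infty$.

If instead $P(Z\ge z)=1/z$ for $z\le p+1$, then an online algorithm that first grants its $z$th request crosses at most $z\cdot(1/z)=1$ gap in expectation. By Wald's identity, $N_A\ge L$ and $N_{OPT}\le(L+p)/E[Z]$, where $E[Z]>\ln(p+2)$. So even an algorithm that knows the distribution has $\omega_A>\ln(p+2)$ for large $L$.

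## 5. Conclusions and Contributions

The Blue Gene/L parameters of [9] illustrate these results. With $C=360$ and $I=512$ seconds, $p=1$, and equally spaced requests have optimal deterministic ratio $2$. Any loop with gaps in $[512,691]$ is nearly regular. For the three-site loop $(512,513,514)$, the greedy matching begins $1,3,6,8,11,15$ and thereafter advances nine steps for every three gaps. By Theorem 1, its optimal deterministic ratio is already $3$.

For a larger example, take $r$ blocks of sizes $r,r-1,\ldots,1$, with high and low gaps ordered as in Theorem 3. Suppose the high gap of block $k<r$ is matched in some lap. Each of the $r-k$ low gaps that follow is matched beyond its own copy, so within that lap it must use one of the $r-k$ later high gaps. The next high gap therefore cannot be matched in the same lap. This also holds for $k=r$, whose high gap ends the lap. Hence $\rho\ge r$.

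With $r=20$, this is a loop of 210 sites, which can have all gaps between 512 and 513 seconds. No deterministic gatekeeper is better than $20$-competitive on it. Under any i.i.d. failure distribution, by contrast, $A_{all}$ has expected ratio at most $14$ on every program with these values of $C$ and $I$.

The adversarial sequences are tuned to small differences between gaps. They show the limits of worst-case guarantees and are not predictions for a real machine. All our results assume a constant overhead. We have not determined the second-order terms in Corollary 1 and Theorem 4, or the best constants in Theorems 5 and 6.

The contributions, for fixed $C$ and $I$, are as follows:

- An exact formula for the optimal deterministic competitive ratio of every nearly regular loop.
- The worst-case ratio $(1+o(1))\sqrt{2n}$ for loops with $n$ sites, for both deterministic and randomized algorithms.
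- The ratio $(1+o(1))\ln n$, with high probability, for nearly regular loops with independent, continuously distributed gaps.
- An energy method showing that, under i.i.d. failures, the optimal expected ratio over all programs is $\Theta(\log(2+C/I))$, attained without knowledge of the distribution.
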